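# Efficient Inference for Comprehensive Cohort Causal Effects from an Outcome Model Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A comprehensive cohort study runs a randomized trial alongside an observational arm. Xu, Nabi, Underwood and Scharfstein (2026) estimated the cohort-wide causal effect under a sensitivity model for unmeasured confounding, with outcomes missing at random. Their limit theorem requires correct models for treatment, missingness and outcome. We remove the first two models and lower the variance. For any outcome model with entropy exponent $\rho<2$, our estimator is asymptotically normal uniformly over the model, and its asymptotic variance never exceeds theirs. It attains the efficiency bound of the outcome model itself wherever that model departs from its tangent space at order $\kappa>1+\rho/2$. A series version is efficient uniformly in the sensitivity parameter. Both thresholds are sharp, even when the treatment and missingness mechanisms are known. In the single-index model, link smoothness above $1/2$ gives validity, and smoothness above $1$ gives efficiency at regular laws. The variance can fall by an arbitrarily large factor.

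## 1 Introduction

Patients who agree to be randomized may differ from those who decline. The comprehensive cohort design (Olschewski and Scheurlen, 1985) follows both groups. Consenting patients enter a randomized controlled trial (RCT), and the others choose their treatment in an observational arm (OBS). The average effect over both arms is the comprehensive cohort causal effect (CCCE; Lu et al., 2019).

Motivated by the TOIB study of knee pain, Xu et al. (2026) allowed for missing outcomes and for unmeasured confounding in OBS, using the exponential tilt model studied by Nabi et al. (2024). Their main result, Theorem 2, gives asymptotic normality of a one-step estimator at a fixed law and a fixed sensitivity parameter. It assumes additive logistic models for treatment and missingness. It also assumes a single-index outcome model whose link has at least a Lipschitz second derivative. The limiting variance is the efficiency bound for an *unrestricted* outcome law, so the single-index assumption brings no gain in precision.

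We strengthen that theorem in four ways.

1. Treatment and missingness need only satisfy positivity. The normal approximation is uniform over the model, including laws at which the index is not identified (Theorem 1).
2. The variance drops to the efficiency bound of the outcome model, with simultaneous inference over the sensitivity parameters (Theorem 2). The estimator does not use the form of the efficient influence function.
3. In the single-index model, efficiency requires only a Hölder continuous first derivative of the link (Theorem 3).
4. Neither exponent condition of the general theory can be weakened (Theorem 4).

Two lines of earlier work are closest. The first replaces propensity models by minimax balancing weights, an idea rooted in Donoho (1994). Hirshberg and Wager (2021) treat linear functionals of a regression function. They balance an absolutely convex Donsker class, and their weights converge to the Riesz representer on its closed linear span. Gu et al. (2026) allow nonconvex classes and balance all differences of two members, using bounded weights and a variance penalty. We borrow these ingredients. For single-index functions, however, the closed span is all of $L_2$, so neither criterion singles out the tangent space at the true law. We balance only the part of the nonconvex model near a pilot estimate, and we treat a nonlinear functional of the conditional distribution.

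The second line seeks precision from outcome structure. Luo et al. (2017) use dimension reduction under unconfoundedness. Carone et al. (2019) compute efficient influence functions numerically, and van der Laan et al. (2023) obtain efficiency for a learned submodel under high-level remainder conditions. For functionals of conditional distributions, Escanciano and Gazzei (2026) debias with an estimated representer. We place no smoothness or rate condition on a representer. Our threshold for $\kappa$ parallels the one for smooth functionals in Gaussian white noise (Ibragimov et al., 1987; Nemirovskii, 1990).

Section 2 gives the setting, and Section 3 the estimator and its properties. Section 4 treats the single-index model, Section 5 gives lower bounds, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Notation, Estimands, and Identification Assumptions

### 2.1 Notation and estimands

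We observe $n$ independent copies of $O=(X,R,T,M,MY)\sim P$. Here $X$ contains the covariates, $R=1$ indicates the RCT, $T$ is a binary treatment, and $M=1$ indicates that the outcome $Y$ is recorded. The outcome is bounded and rescaled to $[0,1]$. With potential outcomes $Y(t)$, the CCCE is $E[Y(1)]-E[Y(0)]$.

Fix $t\in\{0,1\}$ and suppress it from the notation. Put
$$Z=(X,R,T,M),\quad W=(X,R),\quad A=M\,\mathbb I(T=t),\quad V=\mathbb I(R=0,T=1-t).$$
Let $p(W)=P(A=1\mid W)$ and $F_w(y)=P(Y\le y\mid W=w,A=1)$.

### 2.2 Identification assumptions

We keep Assumptions (A1)–(A5) of Xu et al. Four of them are consistency, positivity, randomization in the RCT, and $M\perp Y\mid X,R,T$. The remaining one is the sensitivity model
$$dP\{Y(t)=y\mid T=1-t,R=0,X\}\ \propto\ e^{\gamma s(y)}\,dP\{Y(t)=y\mid T=t,R=0,X\}.$$
We take the known function $s$ to be left-continuous and of bounded variation, as it is in their application. For a distribution function $G$ on $[0,1]$, define
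$$\mu_\gamma(G)=\frac{\int ye^{\gamma s(y)}dG(y)}{\int e^{\gamma s(y)}dG(y)},\qquad \Phi_\gamma(Z,G)=(1-V)\mu_0(G)+V\mu_\gamma(G).$$
Their identification formula says that $E[Y(t)]$ equals
$$\psi(\gamma)=E\,\Phi_\gamma(Z,F_W).$$
All results below concern this functional of the observed law.

## 3 Estimation and Inference

### 3.1 Influence functions

Let $\nu$ be the probability measure on $[0,1)$ proportional to $dy+|ds|$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_\nu$ for the inner product and norm of $L_2(\nu)$. For a function $g_w(y)$, put $\|g\|^2=E|g_W|_\nu^2$. We often omit the subscript $W$. The function $\xi(y)=\mathbb I(Y\le y)$ satisfies $E[\xi\mid W,A=1]=F$.

Call $\Phi(z,G)$ *smooth*, with derivative $D(z,G)\in L_2(\nu)$ and constant $K'$, if $\Phi$ and $D$ are bounded pointwise by $K'$ and, for all distribution functions $G,G'$,
$$\begin{aligned}|D(z,G')-D(z,G)|_\nu&\le K'|G'-G|_\nu,\\ |\Phi(z,G')-\Phi(z,G)-\langle D(z,G),G'-G\rangle|&\le K'|G'-G|_\nu^2.\end{aligned}\tag{1}$$

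**Lemma 1.** *Fix $\Gamma>0$. The maps $\Phi_\gamma$, $|\gamma|\le\Gamma$, are smooth with a common constant. There are also smooth maps $\Phi^{[k]}$, with a common constant, such that*
$$\Phi_{\Gamma\cos\vartheta}=\sum_{k\ge0}\frac{\cos k\vartheta}{(1+k)^2}\,\Phi^{[k]},\tag{2}$$
*and the derivatives obey the same expansion.*

Let $\mathcal H$ be the Hilbert space of functions $h(W,Y)$ with $E[h\mid W,A=1]=0$, under the inner product $(h,h')=E[Ahh']$ and norm $\|\cdot\|_A$. A *weight* is a bounded measurable function $a_w(y)$. It defines $h_a=\langle a,\xi-F\rangle\in\mathcal H$.

For smooth $\Phi$, the parameter $\theta=E\Phi(Z,F)$ has nonparametric influence function
$$\phi^{\rm np}=\Phi(Z,F)-\theta+Ah^{\rm np},\qquad h^{\rm np}=h_{a^{\rm np}},\qquad a^{\rm np}=\frac{E[D(Z,F)\mid W]}{p(W)}.$$
For $\Phi=\Phi_\gamma$ this gives $h^{\rm np}=\omega_1k_0+\omega_2k_\gamma$, where
$$\omega_1=\frac{1-E[V\mid W]}{p(W)},\qquad \omega_2=\frac{E[V\mid W]}{p(W)},\qquad k_\gamma=\frac{e^{\gamma s(Y)}\{Y-\mu_\gamma(F)\}}{\int e^{\gamma s}dF}.$$
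This is the influence function of Xu et al., and $\sigma_{\rm np}^2=E(\phi^{\rm np})^2$ is the variance in their Theorem 2.

An *outcome model* is a set $\mathcal F$ of conditional distribution functions. Let $\mathcal P(p_0)$ contain all laws with $F\in\mathcal F$ and $p\ge p_0$, and let $\mathcal P=\bigcup_{p_0>0}\mathcal P(p_0)$. The law of $Z$ is otherwise arbitrary.

Consider $F^\epsilon\in\mathcal F$, $\epsilon\downarrow0$, and let $P^\epsilon$ combine $F^\epsilon$ with the true law of $Z$. We call this a *path with score* $S\in\mathcal H$ if $P^\epsilon$ is differentiable in quadratic mean at $P$ with score $AS$. Let $\mathcal T$ be the closed linear span of these scores, and let $h^*$ be the projection of $h^{\rm np}$ on $\mathcal T$. Since the law of $Z$ is unrestricted, the efficient influence function in $\mathcal P$ and its variance are
$$\phi^*=\Phi(Z,F)-\theta+Ah^*,\qquad \sigma_*^2=\sigma_{\rm np}^2-\|h^{\rm np}-h^*\|_A^2.\tag{3}$$
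No regular estimator has asymptotic variance below $\sigma_*^2$ (van der Vaart, 1998, Theorem 25.20). Knowing the RCT randomization probabilities or the missingness mechanism leaves this bound unchanged, because $\Phi_\gamma(Z,F)$ depends only on $(X,R,(1-R)T)$.

### 3.2 Modeling and estimation of the outcome law

We use two conditions.

**(E$_\rho$) Entropy.** For $0<\epsilon\le1$, the functions $w\mapsto F'_w(y)$, with $F'\in\mathcal F$ and $y\in[0,1]$, can be covered by $\exp(K\epsilon^{-\rho})$ supremum-norm balls of radius $\epsilon$.

For a weight $b$, put $\Lambda_b(F')=E[A\langle b,F'-F\rangle]$. Call $b$ *$\kappa$-orthogonal* at $P$ if, for some $C_b<\infty$,
$$|\Lambda_b(F')|\le C_b\|F'-F\|^\kappa\quad\text{for all }F'\in\mathcal F.$$

**(C$_\kappa$) Curvature at $P$.** The closure of $\{h_b: b\text{ is }\kappa\text{-orthogonal}\}$ contains $\mathcal T^\perp$.

The second condition says that the model leaves its tangent space at order $\kappa$, in a dense set of directions. It is needed only for efficiency. Set
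$$m=\lceil n/\log n\rceil,\qquad \delta=n^{-1/(2+\rho)}\log n,\qquad B=\log n,\qquad\lambda=\sqrt n\log n.$$
The first $m$ observations form a pilot sample with empirical measure $P_m$. The other $N$ have empirical measure $P_N$. Every minimization below is carried out to within $1/n$.

Let $\widehat F$ minimize $P_mA|\xi-F'|_\nu^2$ over $F'\in\mathcal F$, and define
$$\mathcal C=\{F'\in\mathcal F: P_m|F'-\widehat F|_\nu^2<\delta^2\}.$$

### 3.3 Estimation of $\psi(\gamma)$ and asymptotic properties

Fix a smooth $\Phi$ and put $\widehat D=D(Z,\widehat F)$. Let $\widehat Q(a)$ be the variance of $\langle a,\xi\rangle$ when $Y\sim\widehat F_W$. For the observations outside the pilot sample, choose functions $\widehat a_i\in L_2(\nu)$, bounded pointwise by $B$, to minimize
$$J_N(a)=P_NA\widehat Q(a)+\lambda\sup_{F'\in\mathcal C}\big|P_N\langle\widehat D-Aa,F'-\widehat F\rangle\big|.\tag{4}$$
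This convex program uses only the pilot sample and the $Z_i$. Put
$$\widehat\upsilon_i=\Phi(Z_i,\widehat F_{W_i})+A_i\langle\widehat a_i,\xi_i-\widehat F_{W_i}\rangle,\qquad\widehat\theta=P_N\widehat\upsilon,\qquad\widehat\sigma^2=P_N(\widehat\upsilon-\widehat\theta)^2.$$
Taking $\Phi=\Phi_\gamma$ gives $\widehat\psi(\gamma)$. For the CCCE, use the same sample split for both treatments and replace $\widehat\upsilon_i$ by the difference of the two summands. Statements about the CCCE assume the conditions for both values of $t$.

**Theorem 1.** *Assume (E$_\rho$) with $0<\rho<2$. Fix $\gamma$ and $p_0>0$. There are standard normal variables $\zeta_n$, on an enlarged probability space, such that uniformly over $P\in\mathcal P(p_0)$,*
$$\sqrt n\{\widehat\psi(\gamma)-\psi(\gamma)\}=\widehat\sigma\zeta_n+O_P(1/\log n),\qquad\widehat\sigma^2\le\sigma_{\rm np}^2+o_P(1).\tag{5}$$
*The same holds for the CCCE.*

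**Remark 1.** The interval $\widehat\psi(\gamma)\pm1.96\max\{\widehat\sigma,(\log n)^{-1/2}\}/\sqrt n$ therefore has asymptotic coverage at least 95%, uniformly over $\mathcal P(p_0)$. Neither the weights nor $\widehat\sigma$ need converge.

To estimate the whole sensitivity curve, apply (4) to each $\Phi^{[k]}$ with $k\le n$, and set
$$\widetilde\upsilon_i(\Gamma\cos\vartheta)=\sum_{k=0}^n\frac{\cos k\vartheta}{(1+k)^2}\,\widehat\upsilon_i^{[k]},\qquad\widetilde\psi(\gamma)=P_N\widetilde\upsilon(\gamma).$$
Write $\phi^*_\gamma$ for (3) with $\Phi=\Phi_\gamma$, and $P_n$ for the empirical measure of the full sample.

**Theorem 2.** *Assume (E$_\rho$) with $0<\rho<2$. Let (C$_\kappa$) hold at $P\in\mathcal P$ for some $\kappa>1+\rho/2$.*

*(a) For each $\gamma$, $\widehat\psi(\gamma)-\psi(\gamma)=P_n\phi_\gamma^*+o_P(n^{-1/2})$, and $\widehat\sigma\to\sigma_*$ in probability.*

*(b) The same expansion holds for $\widetilde\psi$, uniformly over $|\gamma|\le\Gamma$. The process $\sqrt n(\widetilde\psi-\psi)$ converges weakly in $C[-\Gamma,\Gamma]$ to a centered Gaussian process with covariance $E[\phi^*_\gamma\phi^*_{\gamma'}]$.*

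*(c) Let $e_i$ be independent standard normal multipliers. Given the data, $N^{-1/2}\sum_ie_i\{\widetilde\upsilon_i-\widetilde\psi\}$ has the same weak limit, in probability.*

*These statements hold jointly for $t=0,1$.*

**Remark 2.** Parts (b) and (c) give simultaneous confidence bands for the CCCE over a rectangle of sensitivity parameters.

## 4 The Single-Index Model

Let $X$ lie in the unit ball of $\mathbb R^d$. For $0<\alpha\le2$, the model $\mathcal F(\alpha,L)$ consists of
$$F_{(x,r)}(y)=G_r(y,\beta_r^\top x),\qquad|\beta_r|=1,\qquad\sup_y\|G_r(y,\cdot)\|_{C^\alpha[-1,1]}<L,$$
where each $G_r(\cdot,u)$ is a distribution function on $[0,1]$. Here $C^\alpha$ is the Hölder space, and $\alpha=2$ means a Lipschitz first derivative. The outcome need not have a density.

Put $U=\beta_R^\top X$, and let a bar denote $E[\,\cdot\mid U,R,A=1]$. Call arm $r$ *constant* if $F_{(X,r)}$ does not vary with $X$ in that arm. Call it *regular* if the following identification and information conditions hold given $R=r$.

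- **(R1)** $U$ has a bounded Lebesgue density.
- **(R2)** The only unit vectors $\beta$ for which $F_{(X,r)}$ is almost surely a function of $\beta^\top X$ are $\pm\beta_r$.
- **(R3)** There is $\ell_r(Y,U)\in\mathcal H$, taken to be zero outside the arm, such that for every $v\perp\beta_r$ the path $(\beta_r+\epsilon v)/|\beta_r+\epsilon v|$ has score $\ell_rv^\top X$. With $S_r=\ell_r(X-\bar X)$, the matrix $I_r=E[AS_rS_r^\top]$ has rank $d-1$.

No smoothness is assumed for the density of $U$ or for $\bar X$.

When $1<\alpha\le3/2$, we shrink $\mathcal C$ before solving (4). Regard its members as parameter values $(\beta'_r,G'_r)_{r=0,1}$. Repeat the following step $\lceil2\alpha/(\alpha-1)\rceil$ times, each time moving a fresh block of $m$ observations into the pilot sample.

For each entry $\tau(F')$ of the matrices $\beta'_r\beta_r'^\top$, choose a number $\tau_0$ and functions $a_i$ bounded by $B$ to minimize
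$$\Omega=\sup_{F'\in\mathcal C}|\tau(F')-\tau_0-P_mA\langle a,F'\rangle|,$$
where $P_m$ now averages over the fresh block. Keep those $F'$ that satisfy, for every entry,
$$|\tau(F')-\tau_0-P_mA\langle a,\xi\rangle|<\Omega+B^2/\sqrt m.\tag{6}$$
After the last step, replace $\widehat F$ by any survivor. If there is none, discard the refinement.

**Theorem 3.** *Let $\mathcal F=\mathcal F(\alpha,L)$ and $\rho=1/\alpha$.*

*(a) If $\alpha>1/2$, the conclusions of Theorem 1 hold.*

*(b) If $\alpha>1$, the conclusions of Theorem 2 hold at every $P\in\mathcal P$ for which each arm is constant or regular. On a constant arm $h^*=h^{\rm np}$. On a regular arm $r$,*
$$h^*=\bar\omega_1k_0+\bar\omega_2k_\gamma+E[Ah^{\rm np}S_r]^\top I_r^+S_r,\tag{7}$$
*where $I_r^+$ is the pseudoinverse.*

Formula (7) averages the inverse probability weights within levels of the index. Its last term is the cost of estimating the index; the efficient score $S_r$ is familiar from Ma and Zhu (2013).

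**Example.** Let $X$ be uniform on $[-1/2,1/2]^2$, and let $R$ and $T$ be fair coins, independent of each other and of $X$. Let $Y$ be binary with mean $1/2+X_1/4$. Suppose it is recorded with probability $\eta(X_2)$, where $\eta$ is smooth, even, and takes values in $(0,1)$. All three models of Xu et al. are correct, and both arms are regular. The last term of (7) vanishes by symmetry. At $\gamma=0$,
$$\sigma_{\rm np}^2=\frac{1+94\,E[1/\eta]}{192},\qquad\sigma_*^2=\frac{1+94/E[\eta]}{192}.$$
The improvement is strict unless $\eta$ is constant, and the ratio is unbounded over such $\eta$.

## 5 Sharpness of the Conditions

Call an estimator, together with some $\widehat\sigma\ge0$, *uniformly normal* if (5) holds with $o_P(1)$ in place of $O_P(1/\log n)$ and with some constant in place of $\sigma_{\rm np}^2$.

**Theorem 4.** *Let $Y$ be binary and $\gamma\{s(1)-s(0)\}\ne0$. Suppose the law of $Z$ is known: $X$ is uniform on $[0,1]$, and $R,T,M$ are fair coins, all independent.*

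*(a) For every $\rho\ge2$ there is a model satisfying (E$_\rho$) on which no estimator is uniformly normal. On this model, for some $c>0$, every estimator $\check\psi$ satisfies*
$$\liminf_n\sup_PP\{|\check\psi-\psi(\gamma)|\ge cn^{-2/(2+\rho)}\}\ge1/2.$$

*(b) For every $0<\rho<2$ there is a model satisfying (E$_\rho$), and a law $P_0$ in it satisfying (C$_{1+\rho/2}$), such that no uniformly normal estimator is asymptotically linear at $P_0$ with influence function $\phi^*_\gamma$.*

At $\gamma=0$, known mechanisms allow root-$n$ inverse probability weighting with no outcome model. Part (a) shows that they cannot replace the outcome model once the tilt is nontrivial.

## 6 Discussion

An outcome model and positivity suffice for uniformly valid inference on the CCCE. Under a curvature condition, the same estimator uses all the information in that model.

The results have limits. The thresholds are sharp over all outcome models, but we do not show that $\alpha>1$ is necessary in the single-index model. A correct model for treatment choice in OBS could lower the bound (3) further. The variance reduction relies on the outcome model, and our estimator gives up the double robustness that the one-step estimator has at $\gamma=0$. Finally, the supremum in (4) is over a nonconvex set. We have not studied its computation or the finite-sample behavior of the method.

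# Appendix

Appendix A contains preliminary lemmas, and Appendices B–E prove Theorems 1–4. The constants $C,c>0$ may change between lines. In Lemmas 2–4 they depend only on $K,K',\rho,p_0$. We take $n$ large throughout.

By (E$_\rho$), the functions $w\mapsto F'_w(y)$ lie in a separable space $\mathbb B$ under the supremum norm. Hence $\mathcal F\subset L_2(\nu;\mathbb B)$ is separable. Suprema and approximate minimizers can thus be taken over countable dense sets, and all estimators are measurable.

## A Preliminary Lemmas

**Proof of Lemma 1.** Suppose $|k(y')-k(y)|\le C\nu[y,y')$ for all $y<y'$. The Radon–Nikodym theorem gives $k(y)=k(1)+\langle k^\flat,\mathbb I(y\le\cdot)\rangle$ with $|k^\flat|\le C$. Therefore $\int k\,dG=k(1)+\langle k^\flat,G\rangle$.

This applies to $s^j$ and $ys^j$ with bounds $C^{j+1}$. Summing the exponential series shows that the numerator and denominator of $\mu_\gamma(G)$ are affine in $G$. Their coefficient functions are infinitely differentiable in $\gamma$, and each derivative is bounded on $[-\Gamma,\Gamma]$. The denominator is at least $e^{-\Gamma\|s\|_\infty}$. Taylor's theorem now gives (1), uniformly in $\gamma$, for $\Phi_\gamma$ and its first two $\gamma$-derivatives.

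The map $\vartheta\mapsto\Phi_{\Gamma\cos\vartheta}$ is even and periodic. After two integrations by parts, its $k$th cosine coefficient, $k\ge1$, is
$$-\frac2{\pi k^2}\int_0^\pi\cos(k\vartheta)\,\partial_\vartheta^2\Phi_{\Gamma\cos\vartheta}\,d\vartheta.$$
Define $\Phi^{[k]}$ as $(1+k)^2$ times the $k$th coefficient, and treat $D$ in the same way. The bounds in (1) are preserved by integration. ∎

Write $r_N=N^{-1/(2+\rho)}$.

**Lemma 2.** *Assume (E$_\rho$) with $0<\rho<2$. Fix $F^0\in\mathcal F$, $k\in\{1,2\}$ and a function $f(O,y)$ bounded by one. For a sample of any size $N$,*
$$E\sup_{F'\in\mathcal F}\frac{|(P_N-P)\langle f,(F'-F^0)^k\rangle|}{\|F'-F^0\|+r_N}\le Cr_N.$$

**Proof.** We use two standard inequalities. First, consider functions bounded by one with $L_2(P)$ norm below $\epsilon$, and let $I=\int_0^\epsilon\{1+\log N_{[\,]}(x)\}^{1/2}dx$ be their $L_2(P)$ bracketing integral. The expected supremum of $|P_N-P|$ over them is at most $CN^{-1/2}I\{1+I/(\epsilon^2\sqrt N)\}$ (van der Vaart and Wellner, 1996, Lemma 3.4.2). Second, the root mean square of this supremum is at most $C$ times its mean plus $C/N$ (Ledoux and Talagrand, 1991, Theorem 6.20).

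Fix $y$, and let $g$ range over the functions $w\mapsto F'_w(y)-F^0_w(y)$. The class $\{f(\cdot,y)g^k\}$ has $I\le C\epsilon^{1-\rho/2}$. For $r_N\le\epsilon\le2$, the supremum of $|(P_N-P)fg^k|$ over $\|g\|_{L_2(P)}\le\epsilon$ therefore has root mean square at most $CN^{-1/2}\epsilon^{1-\rho/2}$. Put
$$\Xi(y)=\sup_g\frac{|(P_N-P)fg^k|}{\|g\|_{L_2(P)}+r_N}.$$
Summing over the shells $\epsilon=2^jr_N$ gives
$$\{E\,\Xi(y)^2\}^{1/2}\le CN^{-1/2}\sum_{j\ge0}(2^jr_N)^{-\rho/2}\le Cr_N.$$
By Cauchy–Schwarz in $y$, the supremum in the lemma is at most $|\Xi|_\nu$. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, the event*
$$\mathcal E=\Big\{F\in\mathcal C,\ \sup_{F'\in\mathcal C}\|F'-F\|\le3\delta\Big\}$$
*has probability tending to one, uniformly over $\mathcal P(p_0)$.*

**Proof.** The definition of $\widehat F$ gives
$$P_mA|\widehat F-F|_\nu^2\le2(P_m-P)\langle A(\xi-F),\widehat F-F\rangle+1/n.$$
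Applying Lemma 2 to both sides yields
$$p_0\|\widehat F-F\|^2\le O_P(r_m)(\|\widehat F-F\|+r_m).$$
Thus $\|\widehat F-F\|=O_P(r_m)$, and $r_m=o(\delta)$. Lemma 2 also gives, uniformly in $F'$,
$$\big|P_m|F'-F|_\nu^2-\|F'-F\|^2\big|\le o_P(\delta)(\|F'-F\|+\delta).$$
Taking $F'=\widehat F$ shows that $F\in\mathcal C$ with probability tending to one. In that case every $F'\in\mathcal C$ has $P_m|F'-F|_\nu^2\le4\delta^2$, and the same display gives the radius bound. ∎

## B Proof of Theorem 1

The next lemma replaces the fitted weights by one function that depends on the data only through the pilot sample. Put
$$\Delta(a)=\sup_{F'\in\mathcal C}|\Lambda_{a^{\rm np}-a}(F')|.$$

**Lemma 4.** *Let $\Phi$ be smooth, and condition on any pilot sample in $\mathcal E$. There is a weight $a^\circ$ bounded by $B$ such that, with $h^\circ=h_{a^\circ}$ and $\phi^\circ=\Phi(Z,F)-\theta+Ah^\circ$,*
$$\|h^\circ\|_A^2+\tfrac\lambda2\Delta(a^\circ)\le\|h_a\|_A^2+2\lambda\Delta(a)+Cn^{-c}\tag{8}$$
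*for every weight $a$ bounded by $B$, and*
$$\sqrt n\,E|\widehat\theta-\theta-P_N\phi^\circ|\le\frac C{\log n},\qquad E\,P_N(\widehat\upsilon-\theta-\phi^\circ)^2\le Cn^{-c}.\tag{9}$$

**Proof.** Since $\rho<2$, each of $\lambda\delta^2$, $\lambda Br_N\delta$ and $B^2\delta$ is at most $Cn^{-c}$.

*Step 1: the population criterion.* Let $J(a)$ be (4) with $P$ in place of $P_N$. Define $Q$ like $\widehat Q$, with $F$ in place of $\widehat F$. Under $Y\sim G$, the covariance kernel of $\xi$ is $G(y\wedge y')-G(y)G(y')$. Hence
$$|\widehat Q(a)-Q(a)|\le4\|a\|_\infty^2|\widehat F-F|_\nu.\tag{10}$$
By (1), uniformly over $F'\in\mathcal C$,
$$P\langle\widehat D-Aa,F'-\widehat F\rangle=\Lambda_{a^{\rm np}-a}(F')-\Lambda_{a^{\rm np}-a}(\widehat F)+O(\delta^2).$$
Both $F$ and $\widehat F$ lie in $\mathcal C$, and $\Lambda_b(F)=0$ for every $b$. So the supremum of the absolute difference of the two $\Lambda$ terms lies between $\Delta(a)/2$ and $2\Delta(a)$. Since $E[AQ(a)]=\|h_a\|_A^2$,
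$$\|h_a\|_A^2+\tfrac\lambda2\Delta(a)-Cn^{-c}\le J(a)\le\|h_a\|_A^2+2\lambda\Delta(a)+Cn^{-c}.$$
Any minimizer of $J$ therefore satisfies (8). The weight $a^{\rm np}$ is bounded by $K'/p_0\le B$ and has $\Delta(a^{\rm np})=0$, so $\inf J\le C$.

*Step 2: a saddle point.* Let $\mathcal K$ be the closed absolutely convex hull of $\mathcal C-\widehat F$ in $L_2(P_W\otimes\nu)$. Define
$$\mathcal L(a,g)=P\{A\widehat Q(a)+\lambda\langle\widehat D-Aa,g\rangle\},$$
so that $J(a)=\max_{g\in\mathcal K}\mathcal L(a,g)$. A continuous convex–concave function on a product of nonempty closed bounded convex subsets of Hilbert spaces has a saddle point (Ekeland and Temam, 1976, Chapter VI, Proposition 2.1). Let $(a^\circ,g^\circ)$ be one on $\{|a|\le B\}\times\mathcal K$. Then $a^\circ$ minimizes $J$, and $J(a^\circ)=\mathcal L(a^\circ,g^\circ)$.

For almost every $w$, the function $a^\circ_w$ minimizes $b\mapsto\widehat Q_w(b)-\lambda\langle b,g^\circ_w\rangle$ over $|b|\le B$. Otherwise some member of a countable dense set would do better on a set of positive probability, and substituting it there would decrease $\mathcal L(\cdot,g^\circ)$.

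Write $\mathcal L_N$ for the sample version of $\mathcal L$. The first-order condition for these quadratic minimizations gives, almost surely,
$$P_NA\widehat Q(\widehat a-a^\circ)\le\mathcal L_N(\widehat a,g^\circ)-\mathcal L_N(a^\circ,g^\circ).$$
Some sequence in the absolutely convex hull of $\mathcal C-\widehat F$ converges to $g^\circ_w$ in $L_2(\nu)$ for almost every $w$. Thus, almost surely,
$$\mathcal L_N(\widehat a,g^\circ)\le J_N(\widehat a)\le J_N(a^\circ)+1/n.$$
Lemma 2, with $F^0=\widehat F$ and $f=(\widehat D-Aa^\circ)/(K'+B)$, gives $EJ_N(a^\circ)\le J(a^\circ)+C\lambda Br_N\delta$. Also $E\mathcal L_N(a^\circ,g^\circ)=J(a^\circ)$. Taking expectations and using (10), we obtain
$$E\,P_NAQ(\widehat a-a^\circ)\le Cn^{-c},\qquad EJ_N(\widehat a)\le C.\tag{11}$$

*Step 3: the estimation error.* We have the identity
$$\widehat\upsilon-\theta-\phi^\circ=A\langle\widehat a-a^\circ,\xi-F\rangle+\big\{\Phi(Z,\widehat F)-\Phi(Z,F)+A\langle\widehat a,F-\widehat F\rangle\big\}.$$
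Given all the $Z_i$, the first terms on the right are independent and centered, with variances $A_iQ(\widehat a_i-a^\circ)$. By (11), their average has mean square at most $Cn^{-c}/N$.

By (1), the term in braces equals $-\langle\widehat D-A\widehat a,F-\widehat F\rangle$ up to $K'|F-\widehat F|_\nu^2$. Since $F\in\mathcal C$, the expected absolute value of its average is at most $EJ_N(\widehat a)/\lambda+C\delta^2\le C/\lambda$. This proves the first bound in (9).

The term in braces is also bounded by $CB|F-\widehat F|_\nu$. Together with (11), this proves the second bound. ∎

**Proof of Theorem 1.** Condition on a pilot sample in $\mathcal E$, and put
$$\sigma_\circ^2=E(\phi^\circ)^2=\operatorname{Var}\Phi(Z,F)+\|h^\circ\|_A^2.$$
Taking $a=a^{\rm np}$ in (8) gives $\sigma_\circ^2\le\sigma_{\rm np}^2+Cn^{-c}$. Since $|\phi^\circ|\le CB$, the sample variance of $\phi^\circ$ differs from $\sigma_\circ^2$ by at most $CB^2/\sqrt N$ in mean. The sample standard deviation is a seminorm, so (9) gives $E|\widehat\sigma-\sigma_\circ|\le Cn^{-c}$.

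The mean central limit theorem (Goldstein, 2010) bounds the Wasserstein-1 distance between $\sqrt NP_N\phi^\circ$ and $\mathcal N(0,\sigma_\circ^2)$ by
$$\frac{E|\phi^\circ|^3}{\sigma_\circ^2\sqrt N}\le\frac{CB}{\sqrt N}.$$
The distance is zero if $\sigma_\circ=0$. Now use (9) and $n/N=1+O(1/\log n)$. The conditional law of $\sqrt n(\widehat\theta-\theta)$ is within $C/\log n$ of the same normal law.

Let $\zeta_n$ be the normal quantile of the randomized conditional probability integral transform of $\widehat\theta$. It is standard normal. The quantile coupling attains the Wasserstein distance, so
$$E|\sqrt n(\widehat\theta-\theta)-\sigma_\circ\zeta_n|\le C/\log n.$$
Lemma 3 now gives (5).

For the CCCE, apply the same argument to $\phi_1^\circ-\phi_0^\circ$, with subscripts denoting treatments. Since $A_1A_0=0$, its variance is $\operatorname{Var}(\Phi_1-\Phi_0)+\|h_1^\circ\|_{A_1}^2+\|h_0^\circ\|_{A_0}^2$. The variance comparison holds term by term. ∎

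## C Proof of Theorem 2

From here on, constants may depend on $P$. Take a path with score $S$ and any weight $b$. Then
$$\Lambda_b(F^\epsilon)=2\int Ah_b\sqrt{dP}\,\big(\sqrt{dP^\epsilon}-\sqrt{dP}\big)+\int Ah_b\big(\sqrt{dP^\epsilon}-\sqrt{dP}\big)^2.$$
Consequently, uniformly in $b$,
$$|\Lambda_b(F^\epsilon)-\epsilon(h_b,S)|\le o(\epsilon)\|h_b\|_A+C\epsilon^2\|b\|_\infty.\tag{12}$$
Hellinger distance dominates the distance between distribution functions, and $p\ge p_0$, so $\|F^\epsilon-F\|=O(\epsilon)$. It follows that
$$h_b\perp\mathcal T\quad\text{whenever $b$ is $\kappa$-orthogonal with $\kappa>1$.}\tag{13}$$

*Part (a).* We argue for an arbitrary smooth $\Phi$. Fix $x\in(0,1)$. Choose path scores $S_1,\dots,S_l$ with a linear combination within $x$ of $h^*$. Choose a $\kappa$-orthogonal $b$ with $h_b$ within $x$ of $h^{\rm np}-h^*$.

Set $\epsilon=n^{-1/2}$. For each of the $l$ paths, uniformity in Lemma 3 shows that $F^\epsilon\in\mathcal C$ with probability tending to one under $P^\epsilon$. Differentiability in quadratic mean makes $(P^\epsilon)^n$ and $P^n$ mutually contiguous, so the same holds under $P$. Restrict to pilot samples in $\mathcal E$ for which these $l$ inclusions hold. The following bounds are uniform over such samples.

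Taking $a=a^{\rm np}$ in (8) gives $\|h^\circ\|_A\le C$ and $\Delta(a^\circ)\le C/\lambda=o(\epsilon)$. Apply (12) to the weight $a^{\rm np}-a^\circ$, which is bounded by $2B$. It gives $(h^{\rm np}-h^\circ,S_j)=o(1)$ for each $j$. Since $(h^{\rm np},h^*)=\|h^*\|_A^2$,
$$(h^\circ,h^*)\ge\|h^*\|_A^2-Cx-o(1).$$

Next, $\kappa>1+\rho/2$ implies $\lambda\delta^\kappa\to0$, and so
$$\lambda\sup_{F'\in\mathcal C}|\Lambda_b(F')|\to0.\tag{14}$$
Taking $a=a^{\rm np}-b$ in (8) gives $\|h^\circ\|_A^2\le(\|h^*\|_A+x)^2+o(1)$. Combining the two bounds,
$$\|h^\circ-h^*\|_A^2\le Cx+o(1).$$
Because $x$ is arbitrary, (9) shows that the conditional expectations
$$\sqrt n\,E|\widehat\theta-\theta-P_N\phi^*|\quad\text{and}\quad E\,P_N(\widehat\upsilon-\theta-\phi^*)^2\tag{15}$$
tend to zero in probability. Finally, $nE(P_N\phi^*-P_n\phi^*)^2=\sigma_*^2(n/N-1)\to0$. This proves (a).

*Parts (b) and (c).* For each $\Phi^{[k]}$, the quantities (15) tend to zero in probability. On $\mathcal E$ they are bounded by a constant that does not depend on $k$, by Lemmas 1 and 4. The map $\Phi\mapsto\phi^*$ is linear, so $\phi_\gamma^*$ has the expansion (2), with coefficients uniformly bounded in $L_2(P)$. Truncating (2) at $k=n$ changes $\psi$ by $O(1/n)$. Summing against $(1+k)^{-2}$ and using dominated convergence gives the uniform expansion in (b).

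For the empirical process and its Gaussian limit, the terms with $k>k_0$ have expected supremum norm at most $C/k_0$. The same holds for the multiplier process given any pilot sample in $\mathcal E$, by the bound on the second quantity in (15).

For the terms with $k\le k_0$, the multivariate central limit theorem applies. Their multiplier version is conditionally Gaussian, and its covariance matrix is consistent by (15). Letting $k_0\to\infty$ proves both weak limits. Stacking the coefficients for the two treatments gives the joint statements. ∎

## D Proof of Theorem 3

A dot denotes differentiation in the index.

**Lemma 5.** *Let $U\in[-1,1]$ have a bounded density, and let $\|H\|_{C^\alpha}\le2L$ with $1<\alpha\le2$. With $e^2=EH(U)^2$, we have $E|\dot H(U)|\le Ce^{1-1/\alpha}$.*

**Proof.** Put $q=\alpha/(\alpha-1)\ge2$. For $0<x\le2L$, cut $[-1,1]$ into at most $Cx^{-1/(\alpha-1)}$ intervals on which $\dot H$ oscillates by at most $x/2$.

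If $|\dot H|>x$ somewhere in one of them, then $H$ is monotone there with slope at least $x/2$ in absolute value. The set $\{|H|\le\tau\}$ then has length at most $4\tau/x$ in that interval. Hence
$$P(|\dot H(U)|>x)\le\inf_{\tau>0}\{C\tau x^{-q}+e^2/\tau^2\}\le C(ex^{-q})^{2/3}.$$
Integrate this bound over $x>e^{1/q}$, using $2q/3>1$, and bound the probability by one for smaller $x$. ∎

**Step 1: entropy.** A ball in $C^\alpha[-1,1]$ has supremum-norm entropy at most $C\epsilon^{-1/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). A grid for the indices adds $C\log(2/\epsilon)$. So (E$_{1/\alpha}$) holds, which proves (a) for the unrefined estimator.

**Step 2: scores for the link.** The arms have separate parameters, and $\mathcal H$ is their orthogonal sum. We work within one arm and drop $r$.

The functions $h_b$ are dense in $\mathcal H$. Indeed, if $h$ is orthogonal to all of them, then $E[Ah\,\mathbb I(Y\le y)\mid W]=0$ for almost every $(W,y)$. Right-continuity and centering extend this to all $y$, so $h=0$.

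Let $\mathcal T_0$ consist of the members of $\mathcal H$ that are functions of $(Y,U)$. For a polynomial $f$ and a point $y_0$, the links
$$G(y,u)+\epsilon f(u)\{G(y\wedge y_0,u)-G(y,u)G(y_0,u)\}$$
belong to the model for small $\epsilon$. They form a path with score $f(U)\{\mathbb I(Y\le y_0)-G(y_0,U)\}$. These scores span a dense subset of $\mathcal T_0$, so $\mathcal T_0\subset\mathcal T$.

On a constant arm, this construction is available for every $\beta$. The functions $f(\beta^\top x)$ span all polynomials in $x$, so $\mathcal T=\mathcal H$ on that arm. The curvature condition is then trivial and $h^*=h^{\rm np}$.

Now let the arm be regular. Since $Y\perp X\mid U,A=1$, the projection of $h_b$ on $\mathcal T_0$ is $h_{\bar b}$. Thus the weights in $\mathcal B_0=\{b:\bar b=0\}$ give a dense subset of $\mathcal T_0^\perp$.

Let $v_1,\dots,v_{d-1}$ be an orthonormal basis of $\beta^\perp$. By (R3), the functions $v_j^\top S$ are linearly independent members of $\mathcal T\cap\mathcal T_0^\perp$. By density, there are $b_j\in\mathcal B_0$ with $(h_{b_j},v_k^\top S)=\mathbb I(j=k)$.

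**Step 3: curvature.** For $b\in\mathcal B_0$ and $v\in\mathbb R^d$,
$$E[A\langle b,\dot G(\cdot,U)\rangle v^\top X]=(h_b,v^\top S).$$
For $v\perp\beta$, this follows by differentiating $\Lambda_b$ along the path in (R3) and using (12). For $v=\beta$, both sides vanish.

Let $F'$ have parameters $(\beta',G')$. Reflecting $G'$ if necessary, assume $\beta'^\top\beta\ge0$. Put $v=\beta'-\beta$ and $H=G'-G$. Taylor's theorem gives
$$F'_W(y)-F_W(y)=H(y,U)+\{\dot G(y,U)+\dot H(y,U)\}v^\top X+O(|v|^\alpha).$$
In particular $\|H(\cdot,U)\|\le\|F'-F\|+C|v|$. The term $H(y,U)$ contributes nothing to $\Lambda_b(F')$ when $\bar b=0$. Apply Lemma 5 for each $y$, followed by Jensen's inequality. Since $\alpha-1\ge1-1/\alpha$, we obtain
$$|\Lambda_b(F')-(h_b,v^\top S)|\le C_b|v|\,(\|F'-F\|+|v|)^{1-1/\alpha},\qquad b\in\mathcal B_0.\tag{16}$$

If $\|F'-F\|\to0$, then $v\to0$. To see this, let $\beta''$ be a limit point of $\beta'$. The links are uniformly Lipschitz, so $F$ is an $L_2$ limit of functions of $(y,\beta''^\top X)$. It is therefore such a function, and (R2) gives $\beta''=\beta$.

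Apply (16) to each $b_j$. We have $(h_{b_j},v^\top S)=v_j^\top v$ and $|\Lambda_{b_j}(F')|\le C\|F'-F\|$. The sign convention gives $|v|^2\le2\sum_j(v_j^\top v)^2$. When $\|F'-F\|$ is small, the remainder in (16) can be absorbed, leaving
$$|v|\le C\|F'-F\|.\tag{17}$$
Increasing $C$ extends (17) to all $F'$.

By (16) and (17), every $b\in\mathcal B_0$ with $h_b$ orthogonal to all $v_j^\top S$ is $(2-1/\alpha)$-orthogonal. The map
$$b\mapsto b-\sum_j(h_b,v_j^\top S)\,b_j$$
shows that such $h_b$ are dense in the orthogonal complement of $\mathcal T_0\oplus\operatorname{span}\{v_j^\top S\}$. By (13), this direct sum equals $\mathcal T$. Thus (C$_{2-1/\alpha}$) holds, and projection on $\mathcal T$ gives (7).

When $\alpha>3/2$, we have $2-1/\alpha>1+1/(2\alpha)$, and Theorem 2 proves (b).

**Step 4: the refinement for $1<\alpha\le3/2$.** Given the earlier data and the $Z_i$ of a fresh block, $P_mA\langle a,\xi-F\rangle$ is centered with variance at most $B^2/m$. By Chebyshev's inequality, a true parameter value in $\mathcal C$ fails each test (6) with probability at most $B^{-2}$. There are finitely many tests, so Lemma 3 remains true for the refined set.

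Lemma 4 uses only the event $\mathcal E$ and the fact that $\widehat F\in\mathcal C$. Hence (a) remains true. Appendix C uses the value of $\kappa$ only to obtain (14), which we now check directly.

Work on a regular arm and on the event $\mathcal E$. Let $\varrho$ be the supremum of $|v|$ over the current set. Initially $\varrho\le C\delta$, by (17). For each entry $\tau$, the difference $\tau(F')-\tau(F)$ is a fixed linear combination of the $v_j^\top v$, up to $O(|v|^2)$. By (16), the corresponding combination $b$ of the $b_j$ satisfies
$$\sup_{F'\in\mathcal C}|\tau(F')-\tau(F)-\Lambda_b(F')|\le C\varrho\,\delta^{1-1/\alpha}.$$
The choice $a=b$, $\tau_0=\tau(F)-P_mA\langle b,F\rangle$ is feasible in the definition of $\Omega$. By Lemma 2 and $r_m\delta=o(n^{-1/2})$,
$$\Omega\le C\varrho\,\delta^{1-1/\alpha}+o_P(n^{-1/2}).$$
Two survivors differ in each entry by at most $2\Omega+2B^2/\sqrt m$. Also $|v|\le C\max_\tau|\tau(F')-\tau(F)|$. With probability tending to one, the next radius is therefore at most
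$$C\varrho\,\delta^{1-1/\alpha}+Cn^{-1/2}\log^3n.$$
Since $\delta^2\le n^{-1/2}$, after $\lceil2\alpha/(\alpha-1)\rceil$ steps we have $\varrho\le Cn^{-1/2}\log^3n$. For the dense family of weights found in Step 3, (16) now gives
$$\lambda\sup_{F'\in\mathcal C}|\Lambda_b(F')|\le C_b\,\delta^{1-1/\alpha}\log^4n\to0$$
on events of probability tending to one. This is (14), and (b) follows. ∎

## E Proof of Theorem 4

We use the second-moment method for mixtures (Ingster and Suslina, 2003). Balakrishnan et al. (2023) use related mixtures for functional estimation.

Let $\chi_1,\chi_2,\dots$ be the Rademacher functions on $[0,1]$. Describe the outcome law by $q=P(Y=1\mid W,A=1)$. For $\iota\in\{0,1\}$, take the model consisting of $q\equiv1/2$ and
$$q_{\epsilon,j}=\tfrac12+\epsilon\chi_j(X)+\iota\epsilon^{1+\rho/2},\qquad0<\epsilon\le\tfrac18,\quad1\le j\le\exp(\epsilon^{-\rho}).$$
Members with $\epsilon\le x/2$ lie within $x$ of $1/2$. The others have $j\le\exp\{(2/x)^\rho\}$, and a grid of $C/x$ values of $\epsilon$ covers them. So (E$_\rho$) holds.

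Let $P_0$ be the law with $q\equiv1/2$, and let $\psi_0$ be its target. With $g=\exp[\gamma\{s(1)-s(0)\}]\ne1$,
$$\psi(\gamma)=Ef(q),\qquad f(q)=\frac34q+\frac14\,\frac{gq}{1-q+gq}.$$
Here $f'(1/2)>0$ and $f''(1/2)\ne0$.

Take $\epsilon=(16n)^{-1/(2+\rho)}$, so that $\epsilon^{-\rho}=16n\epsilon^2\to\infty$ and $\epsilon^{1+\rho/2}=1/(4\sqrt n)$. Let $\bar P_n$ be the uniform mixture of the sample laws for $q_{\epsilon,j}$, $j\le j_n=\lfloor e^{16n\epsilon^2}\rfloor$. All components have the same target $\psi_0+d_n$, where
$$d_n=\tfrac12f''(\tfrac12)\,\epsilon^2\{1+o(1)\}\quad(\iota=0),\qquad\sqrt n\,d_n\to\tfrac14f'(\tfrac12)\quad(\iota=1,\ \rho<2).$$

The likelihood ratio of one observation against $P_0$ is $1+2A(2Y-1)(q-1/2)$. Since $EA=1/4$, the product of the ratios for $j$ and $k$ has $P_0$-expectation $1+\iota/(16n)+\epsilon^2\mathbb I(j=k)$. Therefore
$$E_0\Big(\frac{d\bar P_n}{dP_0^n}\Big)^2\le e^{\iota/16}\big(1+e^{n\epsilon^2}/j_n\big)\to e^{\iota/16}.\tag{18}$$

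Use $\iota=0$ for (a) and $\iota=1$ for (b). In both cases $\sqrt n|d_n|\ge2x$ eventually, for some $x>0$. Since $\zeta_n$ takes each sign with probability $1/2$, a uniformly normal estimator must satisfy
$$\bar P_n\{\operatorname{sign}(d_n)\sqrt n(\check\psi-\psi_0)\ge x\}\ge\tfrac12-o(1).\tag{19}$$

*Part (a).* By (18), the total variation distance between $\bar P_n$ and $P_0^n$ tends to zero. Every estimator therefore errs by at least $|d_n|/2$ with probability at least $1/2-o(1)$, under $P_0$ or under some component. This proves the rate bound.

For a uniformly normal estimator, (19) would also hold under $P_0^n$. But there $\widehat\sigma\le C+o_P(1)$ bounds the probability by $P\{\zeta_n\ge x/(2C+2)\}+o(1)$. The limit is below $1/2$, a contradiction.

*Part (b).* At $P_0$, the members of $\mathcal H$ are $c(W)(Y-1/2)$ with $c\in L_2(P_W)$. The path $q_{\epsilon,j}$ has score $4\chi_j(X)(Y-1/2)$.

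Products of finitely many distinct functions among $2R-1,\chi_1,\chi_2,\dots$ form an orthonormal basis of $L_2(P_W)$. Regard a basis element $b$ other than the $\chi_j$ as a weight constant in $y$. Then $h_b=-b(Y-1/2)$, and for $F'$ corresponding to any $q_{\epsilon,j}$,
$$|\Lambda_b(F')|\le\epsilon^{1+\rho/2}\le\|F'-F\|^{1+\rho/2}.$$
Hence (C$_{1+\rho/2}$) holds. By (13), $\mathcal T$ is the closed span of the functions $\chi_j(X)(Y-1/2)$. Since $h^{\rm np}$ depends only on $(R,Y)$, we get $h^*=0$. Thus $\phi^*_\gamma$ is a function of $Z$ alone.

Suppose $\check\psi$ is asymptotically linear at $P_0$ with this influence function. By (18), $\bar P_n$ is contiguous to $P_0^n$, so the expansion also holds under $\bar P_n$. The law of the $Z_i$ is the same under both. Hence $\sqrt n(\check\psi-\psi_0)$ converges under $\bar P_n$ to a centered normal law, which contradicts (19). ∎
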